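# Pairwise Risk Certificates and the Exact Markov Type Constant of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov type measures how fast a stationary reversible chain can spread through a metric space. Trees have Markov type 2, yet the known estimates do not identify the best constant. Naor, Peres, Schramm, and Sheffield (2006) placed it between $\sqrt3$ and $30$ and asked for its value. We prove that it equals $2\sqrt2$. We treat the highest level reached in a block of consecutive observations as a prediction target. Comparing two conditionally independent blocks shows that each additional observation increases the risk by at most four times the risk of a two-observation block. An explicit family of chains shows that the resulting constant is optimal, even for the 3-regular tree. Pairwise comparison also applies to Alexandrov spaces of nonnegative curvature. There we obtain the Hilbert constant $1$ at every even time, and at every time for lazy chains. For unrestricted chains and times we obtain a constant below $1.116$. Whether this last constant equals $1$ remains open.

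## 1. Introduction

Many extension and embedding problems depend on comparing the displacement of a random walk with the lengths of its steps. In Hilbert space, the mean squared displacement of a stationary reversible chain never exceeds the expected sum of its squared step lengths. Branching can make the displacement larger. For example, consider a walker that usually rests at a leaf of a star with $q$ unit edges. Occasionally it moves to the center and then to a uniformly chosen leaf. The squared step lengths of this trip sum to $2$, whereas its mean squared displacement is
$$
4(1-1/q).
$$
Thus one branching vertex can nearly double the Hilbert ratio. We determine how large the ratio can become on an arbitrary tree.

*Displacement and Markov type.* Let $(X_t)_{t\ge0}$ be a stationary reversible Markov chain on a finite set $S$, and let $f$ map $S$ into a metric space $(\mathcal U,d)$. Define
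$$
D_t=\mathbb E\,d(f(X_0),f(X_t))^2 .
$$
The Markov type 2 constant $M_2(\mathcal U)$ is the least $K$ such that $D_t\le K^2tD_1$ for all such chains, all maps $f$, and all $t\ge1$. The notion is due to Ball (1992), and we use the normalization of Naor et al. (2006). A tree carries arbitrary positive edge lengths and the resulting path metric. Naor et al. asked for the best constant valid for all trees. Theorem 5 and Proposition 6 give
$$
\sup_{T\text{ a tree}}M_2(T)=2\sqrt2 .
$$

*The block risk bound.* Root the tree and measure height toward the root. Let $R_t$ be the mean squared error incurred when the starting height is used to predict the greatest height reached in $t$ transitions. Theorem 3 establishes
$$
R_{t+1}-R_t\le4R_1 .
$$
Tree geometry gives $D_t\le4R_t$ and $R_1\le D_1/2$. Consequently, $D_t\le(8t-6)D_1$.

*Relation to prior work.* Our pairwise comparison resembles the risk certificate of Kumar and Kargaran (2026). They bound prediction risk from below by the disagreement between observations that are independent and identically distributed (iid) given a shared context. In our setting, the context is the initial state of the chain and the observations are maxima along two trajectories. We apply our comparison to the increase in risk caused by lengthening one block. Reversibility turns this lower bound on the increase into a sharp upper bound.

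*A second application and its scope.* For complete geodesic spaces of nonnegative curvature, Theorem 8 gives $D_t\le tD_1$ whenever $t$ is even or the chain is lazy. In the remaining case it gives $D_t\le(t+1)D_1$. A slightly finer estimate yields $M_2<1.116$, whereas the best earlier bound known to us exceeds $2$. The tree problem is settled completely. The question of whether $M_2=1$ in nonnegative curvature is not.

## 2. Related Work

*Markov type of trees.* Ball (1992) introduced Markov type to extend Lipschitz maps, and Linial, Magen, and Naor (2002) used it to bound embedding distortion. Naor et al. (2006) proved the upper bound $30$ for trees and the lower bound $\sqrt3$ for the 3-regular tree. They also treated hyperbolic spaces. The reduction from tree displacement to a maximal inequality for distance from the root is theirs. Ding, Lee, and Peres (2013) established Markov type 2 for a larger family that includes planar graphs. We know of no earlier determination of the constant for trees.

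*Pairwise and blockwise risk bounds.* Kumar and Kargaran (2026) extend their pairwise certificate to iid blocks of size $b$, normalized by $b-1$. They also decompose risk through successive conditional means. Our blocks consist of $b=t+1$ dependent observations, so their monotonicity theorem does not apply. Their pairwise comparison has an analogue in Section 4, and both the comparison and the decomposition have analogues in Section 6.

*Maximal and capacitary inequalities.* Naor et al. control maxima through a discrete form of the forward-backward martingale decomposition of Lyons and Zheng (1988). Our proof is closer in spirit to the energy proof of Maz'ya's capacitary inequality, which also produces the constant four (Hansson, 1979; Fukushima and Uemura, 2003). The weights in our lower bound are suggested by the critical case of Hardy's inequality.

*Nonnegative curvature.* Ohta (2009) used a pairwise inequality to prove $D_{2t}\le2D_t$. This gives constant $1$ when $t$ is a power of two and leads to $M_2\le1+\sqrt2$. Andoni, Naor, and Neiman (2018) reduced the latter bound to a value slightly above $2$. Ohta and Pichot (2009) proved that a geodesic space with $M_2=1$ has nonnegative curvature. Zolotov (2018) obtained $M_2=1$ for compact flat manifolds and Euclidean Wasserstein spaces. We use iterated conditional barycenters, which Sturm (2002) and Mendel and Naor (2013) employed in nonpositive curvature.

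## 3. Prediction Risk along a Reversible Chain

*Chain and prediction target.* Let $P$ be the transition matrix and $\pi$ the stationary law, so that $\pi(x)P(x,y)=\pi(y)P(y,x)$. States of zero probability are discarded. Fix a *height* $h:S\to\mathbb R$ and a *peak function* $m:S\times S\to\mathbb R$ satisfying
$$
m(x,y)=m(y,x)\ge\max\{h(x),h(y)\}. \tag{1}
$$
The peak function allows a transition to pass above both of its endpoints. The target associated with the block $(X_0,\ldots,X_t)$ is
$$
Y_0=h(X_0),\qquad Y_t=\max_{1\le s\le t}m(X_{s-1},X_s)\quad(t\ge1).
$$
By (1), $Y_0\le Y_1\le Y_2\le\cdots$.

*Block risk and pair scores.* Predicting $Y_t$ by the starting height has risk
$$
R_t=\mathbb E\,(Y_t-h(X_0))^2 .
$$
Let $(X'_s)$ be a second trajectory with $X'_0=X_0$, conditionally independent of the first given $X_0$. Denote its targets by $Y'_t$. With $(z)_+=\max\{z,0\}$, define the pair scores
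$$
W_{s,t}=\mathbb E\,(Y_s-Y'_t)_+^2 .
$$
Since $Y_t$ and $Y'_t$ are conditionally iid,
$$
W_{t,t}=\tfrac12\,\mathbb E(Y_t-Y'_t)^2=\mathbb E\operatorname{Var}(Y_t\mid X_0)\le R_t . \tag{2}
$$
This is the pairwise certificate of Kumar and Kargaran with context $X_0$.

## 4. Blockwise Risk Bounds

### 4.1 A Lower Bound from Pairs of Trajectories

The comparison (2) has a counterpart for increments.

**Proposition 1 (Incremental pairwise certificate).** *For every $t\ge0$,*
$$
W_{t+1,t}-W_{t,t}\le R_{t+1}-R_t .
$$

**Proof.** For real numbers $y\le y^+$, the function
$$
c\mapsto(y^+-c)_+^2-(y-c)_+^2=2\int_y^{y^+}(r-c)_+\,dr
$$
is nonincreasing. Take $y=Y_t$ and $y^+=Y_{t+1}$. Since $Y'_t\ge h(X_0)$ and $Y_{t+1}\ge Y_t\ge h(X_0)$,
$$
(Y_{t+1}-Y'_t)_+^2-(Y_t-Y'_t)_+^2\le(Y_{t+1}-h(X_0))^2-(Y_t-h(X_0))^2 .
$$
Taking expectations proves the claim. ∎

### 4.2 Growth of Risk with Block Size

We next estimate both sides of Proposition 1 using a single transition. Fix $t\ge0$, and let $\mu_t(x)=\mathbb E[Y_t\mid X_0=x]$ be the optimal predictor. Set
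$$
\alpha=m(X_0,X_1)-h(X_0),\qquad
\beta=m(X_0,X_1)-h(X_1),\qquad
G=\mu_t(X_0)-\mu_t(X_1).
$$
Then $\alpha,\beta\ge0$, and reversibility gives
$$
\mathbb E\alpha^2=\mathbb E\beta^2=R_1 . \tag{3}
$$

**Proposition 2 (One-transition estimates).** *For every $t\ge0$,*
$$
W_{t+1,t}-W_{t,t}\ge\tfrac12\,\mathbb EG^2, \tag{4}
$$
$$
R_{t+1}-R_t\le\mathbb E\bigl[(\beta-\alpha)G+2\alpha\beta\bigr]. \tag{5}
$$

**Proof.** *An exchangeable representation.* Let $\nu_x$ be the law of $Y_t$ given $X_0=x$. Given $(X_0,X_1)$, draw independent variables $Z_0\sim\nu_{X_0}$ and $Z_1\sim\nu_{X_1}$. Write $m=m(X_0,X_1)$.

The target $Y_{t+1}$ is the maximum of $m$ and the target of the block $(X_1,\ldots,X_{t+1})$. By (1), this also holds for $t=0$. The Markov property therefore gives
$$
(X_0,\;Y'_t,\;Y_{t+1})\overset{\rm law}{=}(X_0,\;Z_0,\;\max\{m,Z_1\}). \tag{6}
$$
By reversibility, the pairs $(X_0,Z_0)$ and $(X_1,Z_1)$ are exchangeable. Exchanging them preserves $m$ and interchanges $\alpha$ and $\beta$.

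*The pair score.* Equation (6) and exchangeability imply
$$
W_{t+1,t}\ge\mathbb E(Z_1-Z_0)_+^2=\tfrac12\,\mathbb E(Z_0-Z_1)^2 .
$$
Given $(X_0,X_1)$, the variables $Z_0,Z_1$ are independent and their difference has mean $G$. By (2) and stationarity, each conditional variance has expectation $W_{t,t}$. Hence
$$
\mathbb E(Z_0-Z_1)^2=2W_{t,t}+\mathbb EG^2,
$$
which proves (4).

*The block risk.* Put $z_i=Z_i-m$. Equation (6) and stationarity give
$$
R_{t+1}=\mathbb E\bigl((z_1)_++\alpha\bigr)^2,\qquad R_t=\mathbb E(z_1+\beta)^2 .
$$
Since $Z_1\ge h(X_1)$, we have $z_1\ge-\beta$. It follows that
$$
\bigl((z_1)_++\alpha\bigr)^2\le(z_1+\alpha)^2+2\alpha\beta .
$$
Indeed, this is immediate for $z_1\ge0$. For $z_1<0$, we have $\alpha^2-(z_1+\alpha)^2\le-2\alpha z_1\le2\alpha\beta$.

Using (3) and then exchangeability, we obtain
$$
\begin{aligned}
R_{t+1}-R_t
&\le\mathbb E\bigl[2(\alpha-\beta)z_1+2\alpha\beta\bigr]\\
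&=\mathbb E\bigl[(\beta-\alpha)(z_0-z_1)+2\alpha\beta\bigr].
\end{aligned}
$$
Finally, $\mathbb E[z_0-z_1\mid X_0,X_1]=G$, which proves (5). ∎

The lower bound (4) is quadratic in $G$, whereas the upper bound (5) is linear. Combining them eliminates the unknown predictor $\mu_t$.

**Theorem 3 (Block risk bound).** *For every stationary reversible chain on a finite set and all $h,m$ satisfying (1),*
$$
R_{t+1}-R_t\le4R_1\quad(t\ge0),\qquad R_t\le(4t-3)R_1\quad(t\ge1).
$$

**Proof.** Let $\Delta=R_{t+1}-R_t$. Proposition 1 and (4) give $\Delta\ge\frac12\mathbb EG^2$. By (5),
$$
\Delta\le2\Delta-\tfrac12\mathbb EG^2
\le\mathbb E\bigl[2(\beta-\alpha)G-\tfrac12G^2+4\alpha\beta\bigr].
$$
For all real $c$ and $G$, we have $2cG-G^2/2\le2c^2$. Consequently,
$$
\Delta\le\mathbb E\bigl[2(\beta-\alpha)^2+4\alpha\beta\bigr]=2\,\mathbb E[\alpha^2+\beta^2]=4R_1 .
$$
Summing the increments from $R_1$ to $R_t$ gives the second assertion. ∎

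**Corollary 4 (Maximal inequality).** *For every $h:S\to\mathbb R$ and $t\ge1$,*
$$
\mathbb E\Bigl(\max_{0\le s\le t}h(X_s)-h(X_0)\Bigr)^2
\le\Bigl(2t-\frac32\Bigr)\,\mathbb E\bigl(h(X_1)-h(X_0)\bigr)^2 .
$$

**Proof.** Take $m(x,y)=\max\{h(x),h(y)\}$. Reversibility gives $R_1=\frac12\mathbb E(h(X_1)-h(X_0))^2$, and Theorem 3 applies. ∎

## 5. The Markov Type Constant of Trees

### 5.1 From Block Risk to Displacement

Fix a base point $o\in\mathcal U$, and define the Gromov product
$$
(u|v)=\tfrac12\bigl(d(o,u)+d(o,v)-d(u,v)\bigr).
$$
The space is *$\delta$-hyperbolic at $o$* if
$$
(u|w)\ge\min\{(u|v),(v|w)\}-\delta\qquad\text{for all }u,v,w. \tag{7}
$$
In a tree or an $\mathbb R$-tree, $(u|v)$ is the length of the common part of the paths from $o$ to $u$ and to $v$. Thus (7) holds with $\delta=0$.

**Theorem 5 (Displacement in trees and hyperbolic spaces).** *If $\mathcal U$ is $\delta$-hyperbolic at some point, then, for every $t\ge1$,*
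$$
\sqrt{D_t}\le\sqrt{(8t-6)D_1}+2\delta\lceil\log_2t\rceil .
$$
*In particular, $M_2(T)\le2\sqrt2$ for every tree and every $\mathbb R$-tree $T$.*

**Proof.** Define
$$
h(x)=-d(o,f(x)),\qquad m(x,y)=-(f(x)|f(y)).
$$
The triangle inequality gives (1), and
$$
d(f(x),f(y))=2m(x,y)-h(x)-h(y). \tag{8}
$$
In particular, (3) yields
$$
D_1=\mathbb E(\alpha+\beta)^2\ge2R_1. \tag{9}
$$

Split the index interval $\{0,\ldots,t\}$ repeatedly into halves and apply (7) at each split. There are at most $\lceil\log_2t\rceil$ levels of splitting, so
$$
m(X_0,X_t)\le Y_t+\delta\lceil\log_2t\rceil .
$$
Together with (8), this gives
$$
d(f(X_0),f(X_t))\le(Y_t-h(X_0))+(Y_t-h(X_t))+2\delta\lceil\log_2t\rceil .
$$
Reversing the block preserves its law and leaves $Y_t$ unchanged. Each of the first two terms therefore has second moment $R_t$. By Minkowski's inequality,
$$
\sqrt{D_t}\le2\sqrt{R_t}+2\delta\lceil\log_2t\rceil . \tag{10}
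$$
Theorem 3 and (9) give $4R_t\le(8t-6)D_1$, completing the proof. ∎

### 5.2 Optimality of the Constant

We replace the star from the introduction by a deep tree. The chain still rests at the leaves, but its trips now reach a wide range of heights.

**Proposition 6 (Matching lower bound).** *Let $T_{N,q}$ be the complete $q$-ary tree of depth $N\ge1$ with unit edges, where $q\ge2$. Write $H_N=\sum_{j=1}^N1/j$. Then*
$$
M_2(T_{N,q})^2\ge\Bigl(1-\frac1q\Bigr)\Bigl(8-\frac{12}{H_N}\Bigr). \tag{11}
$$
*Consequently, $\sup_TM_2(T)=2\sqrt2$. The infinite 3-regular tree with unit edges attains this supremum.*

**Proof.** *The chain.* Assign level $0$ to the leaves and level $N$ to the root. For $1\le j\le N$, divide total weight $1/j$ equally among the edges between levels $j-1$ and $j$. Attach a loop to each leaf, and divide total weight $\Lambda>0$ equally among these loops. A loop counts once toward the weight of its vertex.

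Let the chain choose an incident edge with probability proportional to its weight, and let $f$ be the identity. The chain is reversible, with stationary law proportional to vertex weight. The vertex weights sum to $C=\Lambda+2H_N$. Therefore
$$
D_1=\frac{2H_N}{C},\qquad \pi(\text{leaves})=\frac{\Lambda+1}{C}.
$$
At a leaf, the chain stays in place with probability $\theta=\Lambda/(\Lambda+1)$.

*Excursion heights.* An excursion begins with a step from a uniformly chosen leaf to its parent and ends at the next visit to a leaf. Its law does not depend on $\Lambda$. Let $\tau$ be its number of steps, $J$ its highest level, and $L$ the distance between its endpoints. Since the tree is finite, $\tau<\infty$ almost surely.

From level $j$, where $1\le j<N$, the chain moves up with probability $j/(2j+1)$ and down with probability $(j+1)/(2j+1)$. The function $j\mapsto j(j+1)$ is harmonic for these transitions. Optional stopping, started from level $1$, gives
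$$
\Pr(J\ge j)=\frac{2}{j(j+1)}\qquad(1\le j\le N).
$$
Hence
$$
\mathbb EJ^2=\sum_{j=1}^N\frac{2(2j-1)}{j(j+1)}
=\sum_{j=1}^N\Bigl(\frac6{j+1}-\frac2j\Bigr)\ge4H_N-6 .
$$

*Excursion displacement.* Conditional on the sequence of levels, the downward steps choose children independently and uniformly. The only level-$J$ vertex visited is the ancestor of the initial leaf. After its last visit there, the excursion remains in the subtree of one uniformly chosen child. With probability $1-1/q$, that subtree does not contain the initial leaf, and then $L=2J$. Thus
$$
\mathbb EL^2\ge4(1-1/q)(4H_N-6). \tag{12}
$$

*A fixed observation time.* Consider trajectories of length $t$ that start at a leaf, contain exactly one complete excursion, and otherwise stay in place. An excursion of length $\tau$ has $(t-\tau+1)_+$ possible starting times. Summing over these distinct trajectories gives
$$
D_t\ge\frac{\Lambda+1}{C}\cdot\frac1{\Lambda+1}\cdot\theta^{\,t}\;\mathbb E\bigl[(t-\tau+1)_+L^2\bigr].
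$$
It follows that
$$
\frac{D_t}{tD_1}\ge\frac{\theta^{\,t}}{2H_N}\,\mathbb E\bigl[(1-\tau/t)_+L^2\bigr].
$$
Choose $\Lambda=t^2$ and let $t\to\infty$. Then $\theta^t\to1$, and the expectation tends to $\mathbb EL^2$ by monotone convergence. Equation (12) now proves (11). Letting $N,q\to\infty$ and using Theorem 5 identifies the supremum.

*The 3-regular tree.* Take $q=2^r$ and an integer $\ell>2r$. In $T_{N,q}$, replace the edges from each vertex to its children by a complete binary tree of depth $r$, followed by disjoint paths of length $\ell-r$. The resulting tree has maximum degree at most three, so it embeds isometrically in the 3-regular tree $T_3$. The new distance $d'$ between original vertices satisfies
$$
(\ell-2r)\,d(u,v)\le d'(u,v)\le\ell\,d(u,v).
$$
Thus $M_2(T_3)\ge(1-2r/\ell)M_2(T_{N,q})$. Let $\ell\to\infty$, and then let $N,r\to\infty$. ∎

For these chains, $R_1=D_1/2$, and the peak of each transition is the larger of its endpoint heights. By (10), the leading constants $4$ in Theorem 3 and $2$ in Corollary 4 are therefore also optimal.

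## 6. Prediction and Displacement in Nonnegative Curvature

Throughout this section, $(\mathcal U,d)$ is a complete geodesic space of nonnegative Alexandrov curvature. Its dimension may be infinite. Geodesics are minimizing and are parametrized on $[0,1]$ at constant speed.

The tangent cone $T_y$ is the Euclidean cone over the completed space of geodesic directions at $y$. It carries the continuous, positively homogeneous product $\langle\xi,\zeta\rangle=|\xi||\zeta|\cos\angle(\xi,\zeta)$. We use three published facts.

1. *Hinge comparison* (Alexander, Kapovitch, and Petrunin, 2024). If $\xi,\zeta\in T_y$ are the initial vectors of geodesics from $y$ to $u,v$, then
$$
d(u,v)^2\le|\xi|^2+|\zeta|^2-2\langle\xi,\zeta\rangle. \tag{13}
$$
2. *Existence of polar vectors* (same reference). For each $\zeta\in T_y$, there is $\zeta^*\in T_y$ such that
$$
|\zeta^*|\le|\zeta|,\qquad\langle\xi,\zeta\rangle+\langle\xi,\zeta^*\rangle\ge0\quad\text{for all }\xi\in T_y. \tag{14}
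$$
3. *The pairwise inequality* (Lang and Schroeder, 1997; Sturm, 1999). If $U,U'$ are iid and finitely supported, then, for every $z\in\mathcal U$,
$$
\tfrac12\,\mathbb E\,d(U,U')^2\le\mathbb E\,d(U,z)^2 . \tag{15}
$$

### 6.1 Excess Risk of a Constant Prediction

**Proposition 7 (Lipschitz excess risk).** *Let $U$ be finitely supported in $\mathcal U$. Set $F(z)=\mathbb E\,d(U,z)^2$ and $V=\inf F$. Then $\phi=\sqrt{F-V}$ is $1$-Lipschitz.*

If $x$ minimizes $F$, this gives the known inequality $F(z)\le V+d(x,z)^2$ (see Ohta, 2012; Le Gouic et al., 2023).

**Proof.** Fix $x,z\in\mathcal U$. The function $\phi$ is continuous and nonnegative on a complete space. The variational principle of Ekeland (1974) therefore supplies a point $y$ with
$$
\phi(y)+d(x,y)\le\phi(x),\qquad\phi(y')\ge\phi(y)-d(y,y')\quad\text{for all }y'.
$$
The second property implies $F(y')-F(y)\ge-2\phi(y)\,d(y,y')$.

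For each value of $U$, choose a geodesic from $y$ to that value, and let $\Xi$ be the resulting random initial vector. If a geodesic $\gamma$ starts at $y$ with initial vector $\xi$, then (13) gives
$$
-2s\,\phi(y)|\xi|\le F(\gamma(s))-F(y)\le s^2|\xi|^2-2s\,\mathbb E\langle\Xi,\xi\rangle .
$$
Dividing by $s$ and letting $s\downarrow0$ yields $\mathbb E\langle\Xi,\xi\rangle\le\phi(y)|\xi|$. By homogeneity and density, this holds for every $\xi\in T_y$.

Let $\zeta$ be the initial vector of a geodesic from $y$ to $z$. By (14),
$$
-\mathbb E\langle\Xi,\zeta\rangle\le\mathbb E\langle\Xi,\zeta^*\rangle\le\phi(y)|\zeta| .
$$
A second application of (13) gives $F(z)-V\le(\phi(y)+|\zeta|)^2$. Hence
$$
\phi(z)\le\phi(y)+d(y,z)\le\phi(y)+d(y,x)+d(x,z)\le\phi(x)+d(x,z).\qquad∎
$$

### 6.2 Optimal Risk over Several Steps

For $f:S\to\mathcal U$, define the optimal $k$-step prediction risk by
$$
R_k^*(f)=\inf_{g:S\to\mathcal U}\mathbb E\,d(g(X_0),f(X_k))^2 .
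$$
Taking $g=f$ shows that $R_1^*(f)\le D_1$.

**Theorem 8 (Markov type in nonnegative curvature).** *For every stationary reversible chain on a finite set, every $f:S\to\mathcal U$, and every $k\ge1$, the following hold.*

1. *$D_{2k}\le2R_k^*(f)\le2kR_1^*(f)\le2kD_1$.*
2. *If $P(x,x)\ge1/2$ for every $x$, then $D_t\le tD_1$ for every $t\ge1$.*
3. *$D_{2k+1}\le\bigl(k+1+\sqrt{k^2+2k}\bigr)D_1\le(2k+2)D_1$.*

*Consequently, $M_2(\mathcal U)\le\sqrt{(2+\sqrt3)/3}<1.116$.*

**Proof.** Let $V_x$ and $\phi_x$ be the quantities in Proposition 7 for the law of $f(X_1)$ given $X_0=x$. Then $\mathbb EV_{X_0}=R_1^*(f)$. For any $g:S\to\mathcal U$ and $j\ge0$, the Markov property gives the decomposition
$$
\mathbb E\,d(g(X_0),f(X_{j+1}))^2=R_1^*(f)+\mathbb E\,\phi_{X_j}(g(X_0))^2 . \tag{16}
$$

*Growth of optimal risk.* We prove $R_k^*(f)\le kR_1^*(f)$ for all $f$ by induction on $k$. The case $k=1$ is immediate. Given $\varepsilon>0$, choose $f_1:S\to\mathcal U$ with $\phi_x(f_1(x))\le\varepsilon$ for every $x$. By reversibility, $f$ predicts $f_1$ as accurately as $f_1$ predicts $f$:
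$$
R_1^*(f_1)\le\mathbb E\,d(f(X_0),f_1(X_1))^2=\mathbb E\,d(f_1(X_0),f(X_1))^2\le R_1^*(f)+\varepsilon^2 .
$$
Proposition 7 gives $\phi_x(z)\le\varepsilon+d(z,f_1(x))$. Substitute this into (16) with $j=k$, apply Minkowski's inequality, and take the infimum over $g$. We obtain
$$
R_{k+1}^*(f)\le R_1^*(f)+\Bigl(\varepsilon+\sqrt{R_k^*(f_1)}\Bigr)^2 .
$$
Applying the induction hypothesis to $f_1$ and letting $\varepsilon\downarrow0$ completes the induction.

*Even times.* Given $X_k$, the states $X_0$ and $X_{2k}$ are iid with law $P^k(X_k,\cdot)$. Applying (15) with this context gives $D_{2k}\le2R_k^*(f)$. This proves the first assertion.

*Lazy chains.* The matrix $Q=2P-I$ is stochastic and reversible with respect to $\pi$. Add one new state for each ordered pair $(x,y)$ with $Q(x,y)>0$. Join it to $x$ and to $y$ by links of weight $\pi(x)Q(x,y)/4$ each, using two parallel links when $x=y$. The stationary walk on this weighted graph starts in $S$ with probability $1/2$, and then has conditional law $\pi$. Its two-step transition matrix on $S$ is $(I+Q)/2=P$.

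Extend $f$ to a map $\widetilde f$ that is constant on the new states. From a state in $S$, the next value of $\widetilde f$ can be predicted exactly. From a state $(x,y)$, predict a midpoint of $f(x)$ and $f(y)$. For the enlarged chain, this gives
$$
R_1^*(\widetilde f)\le\frac18\sum_{x,y}\pi(x)Q(x,y)\,d(f(x),f(y))^2=\frac{D_1}4 .
$$
Its mean squared displacement at time $2t$ is $D_t/2$. The first assertion yields $D_t/2\le2t\cdot D_1/4$, as required.

*Odd times.* Set $u^2=R_1^*(f)$ and $v^2=D_1-u^2$, with $u,v\ge0$. Equation (16) with $j=0$ and $g=f$ gives $\mathbb E\,\phi_{X_0}(f(X_0))^2=v^2$. Now take $j=2k$ and $g=f$. Proposition 7, Minkowski's inequality, and the first assertion imply
$$
D_{2k+1}\le u^2+\bigl(v+\sqrt{D_{2k}}\bigr)^2\le(2k+1)u^2+2\sqrt{2k}\,uv+v^2 .
$$
The matrix of this quadratic form has trace $2k+2$ and determinant $1$. Its largest eigenvalue is $k+1+\sqrt{k^2+2k}$. Since $u^2+v^2=D_1$, the third assertion follows.

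Dividing this eigenvalue by $2k+1$ gives $(2+\sqrt3)/3$ for $k=1$ and less than $6/5$ for $k\ge2$. This proves the bound on $M_2(\mathcal U)$. ∎

## 7. Discussion and Limitations

*Interpreting the tree constant.* The constant $8$ is the product of the factor $4$ in Theorem 3, the factor $4$ from (10), and the factor $1/2$ in (9). The chains of Proposition 6 make all three estimates asymptotically tight at once. The bound $8t-6$ shows that no fixed time attains the constant. We do not determine the optimal coefficient at each fixed $t$.

*Sampling assumptions.* Proposition 1 uses only the ordering of the targets. Stationarity and reversibility enter through the exchangeable representation in Proposition 2. Neither assumption can be dropped from Theorem 5. Simple random walk started at the root of a deep binary tree has linear displacement for a long time. So does a stationary deterministic walk that runs back and forth along a long path.

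*Odd times in nonnegative curvature.* The pairwise inequality needs a context given which the two endpoints are iid. The middle state supplies one at even times, and the enlarged chain supplies one in the lazy case. We have no corresponding construction for general chains at odd times. In particular, we neither prove nor refute $D_3\le3D_1$ for all nonnegatively curved spaces.

## 8. Conclusion

We determined that the optimal Markov type 2 constant of trees is $2\sqrt2$. The upper bound follows from a pairwise risk certificate applied to the growth of a block maximum, and the lower bound follows from rare excursions with Hardy-critical weights. In nonnegative curvature, comparing the pair score with optimal prediction risk gives the Hilbert constant at even times and for lazy chains, and a constant below $1.116$ in general.
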